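# A Rank Formula for Elementwise-Sampled Tensor Subspaces with a Bounded Number of Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matched subspace detection from incomplete data depends on how many dimensions of the subspace the samples retain. We determine this number for every subspace $S$ of $n_1\times1\times n_3$ tensors in the t-product model, with entries sampled independently at any rate. Up to $\varepsilon n_3$, the expected sampled rank of $S$ is the minimum, over tensor subspaces $W$ generated by a tensor with at most $L$ nonzero entries, of the expected sampled rank of $W$ plus $\dim S/(S\cap W)$. The constant $L$ is not explicit, but depends only on $n_1$ and $\varepsilon$. The formula holds over every field and for convolution on every finite abelian group. Over $\mathbb C$, a companion formula counts singular values above a constant. For fixed $n_1$, we deduce a characterization of the quasi-abelian codes that achieve erasure capacity under symbolwise decoding. We also show that $rn_3$ samples is the sharp threshold for exponentially reliable detection of Gaussian alternatives, as $n_3\to\infty$, for a class of rank-$r$ subspaces that includes wideband arrays with almost all delays.

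## I. Introduction

Deciding whether a signal belongs to a known subspace is a basic task in array processing and anomaly detection [1]. When entries are missing, one measures the residual energy of the observed entries [2]. Li, Liu and Sun [3] carried this method over to subspaces defined by the t-product [4], which model several channels driven by common sources through filters.

Their work suggests that a tensor subspace of rank $r$ can be tested from slightly more than $rn_3$ entries. Their analysis of the noisy detector gives $m$ samples exactly $m-rn_3$ residual degrees of freedom. However, their theorem requires $m$ of order $\mu rn_3\log(rn_3)$, where $\mu$ is the coherence. For a fixed number of long tubes, this exceeds the size of the signal. Moreover, the count $m-rn_3$ can be wrong by a multiple of $n_3$, and coherence cannot tell when (Section V).

Related work treats special classes. Random periodic sampling of shift-invariant spaces is stable with a logarithmic loss [5]. Free probability gives limiting spectra when the frequency response is itself random [6]. Over a finite field, a tensor subspace is a quasi-cyclic code, and the question is whether it achieves erasure capacity. This is known for doubly transitive codes [7], for cyclic and abelian codes with many additional symmetries [8], [9], and for certain nested families [10]. A general tensor subspace has only its shifts, which do not even act transitively on the entries.

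In this paper we treat all tensor subspaces with a bounded number of tubes. First, we prove that the sampled rank is determined, at every sampling rate, by intersections with subspaces that have sparse generators (Theorem 1). Second, we prove the analogue for numerical rank (Theorem 2). Then we characterize the capacity-achieving quasi-abelian codes of fixed index. Finally, for a class that we call balanced, we bound the residual energy at any rate above $r/n_1$ and locate the detection threshold (Theorems 3 and 4). The rank statements allow an error of $\varepsilon n_3$, and their constants come from compactness.

Several tools are borrowed. We use Friedgut's junta argument [11]; the link between Boolean influences and erasure capacity goes back to [7]. Our choice of a scale at which blocks decouple is related to pinning arguments for sparse random matrices [12]. The last step uses ideas on almost invariant subspaces [13] and on ranks over amenable group algebras [14].

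Section II sets up the problem, and Section III gives the main theorems. Section IV applies them to detection. Section V works out two examples, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Notations and Problem Statement

### A. Notations

Let $\mathbb F$ be a field and $G$ an abelian group of order $n_3$. We identify an $n_1\times1\times n_3$ tensor with a vector in $\mathbb F^{[n_1]\times G}$. For a set $\Omega$ of entries, $E_\Omega$ is the space of vectors supported on $\Omega$, and $D_\Omega$ is the coordinate projection onto it. Orthogonality refers to the standard bilinear form, or to the Hermitian form when norms are involved.

For linear subspaces $A,B$, put
$$d(A)=\frac{\dim A}{n_3},\qquad e(A,B)=d(A+B)-d(B)=d(A)-d(A\cap B),$$
and $\Delta(A,B)=e(A,B)+e(B,A)$. The dimension formula gives
$$e(A,C)\le e(A,B)+e(B,C),\quad e(A+A',B)\le e(A,B)+e(A',B),\quad e(A,B)=e(B^\perp,A^\perp).\tag{1}$$

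Over $\mathbb C$, let $P_A$ be the orthogonal projection onto $A$. Let $n_3e_\delta(A,B)$ be the number of singular values of $(\mathbf I-P_B)P_A$ greater than $\delta$. Inserting $\mathbf I=P_B+(\mathbf I-P_B)$ gives
$$e_\delta(A,C)\le e_\delta(A,B)+e(B,C).\tag{2}$$

### B. Tensor Model

Tubes are multiplied by convolution on $G$, written $\bullet$. The case $G=\mathbb Z_{n_3}$ is the t-product, that is, the DFT model of [3]. A *tensor subspace* is the span of the columns of a tensor, with tubes as coefficients. Equivalently, it is a linear subspace invariant under all shifts $\sigma_g$, $g\in G$. Real subspaces are included by complexification.

**Definition 1.** A tensor subspace is *$L$-sparse* if it is spanned by the columns of a tensor with at most $L$ nonzero entries.

### C. Problem Formulation

Each entry belongs to $\Omega$ independently with probability $p$. From $D_\Omega\mathcal T$, we test whether $\mathcal T$ lies in a given tensor subspace $S$. Define the *sampled rank* and its numerical version by
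$$\rho_p(A)=\mathbb E\,d(D_\Omega A)=\mathbb E\,e(A,E_{\Omega^c}),\qquad \rho_p^\delta(A)=\mathbb E\,e_\delta(A,E_{\Omega^c}).$$
Both are nondecreasing and $n_1$-Lipschitz in $p$. Also,
$$p\,d(A)\le\rho_p(A)\le\min\{d(A),pn_1\}.\tag{3}$$
For the lower bound, count the samples among $\dim A$ fixed coordinates that are linearly independent on $A$.

## III. Energy Estimation and Main Theorems

### A. Energy Estimation

Over $\mathbb C$, let $P_\Omega$ project onto $D_\Omega S$, and put $C=S^\perp\cap E_\Omega$. Then $D_\Omega=P_\Omega+P_C$, so the estimator of [3] is
$$\mathrm t(\mathcal T)=\|D_\Omega\mathcal T-P_\Omega\mathcal T\|^2=\|P_C\mathcal T\|^2 .$$
Its expected number of degrees of freedom is
$$\mathbb E\dim C=(pn_1-\rho_p(S))\,n_3.\tag{4}$$
In particular, a uniformly random unit signal in $S^\perp$ has mean residual energy $(pn_1-\rho_p(S))/(n_1-d(S))$. The task is therefore to find $\rho_p(S)$.

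### B. Main Theorems

Taking minima over $L$-sparse tensor subspaces $W$, set
$$\Phi_L(S,p)=\min_W\,[\rho_p(W)+e(S,W)],\qquad \Phi_L^\eta(S,p)=\min_W\,[\rho_p(W)+e_\eta(S,W)].$$
The zero space and the whole space give the two upper bounds in (3).

**Theorem 1.** For every $n_1$ and $\varepsilon>0$ there is $L$ such that, for every field, every finite abelian group $G$, every tensor subspace $S$ and every $p\in[0,1]$,
$$\Phi_L(S,p)-\varepsilon\le\rho_p(S)\le\Phi_L(S,p).$$

**Theorem 2.** For every $n_1$ and $\varepsilon>0$ there is $L$ with the following property. For each $\eta>0$ there is $\delta>0$ such that, for every finite abelian group $G$, every complex tensor subspace $S$ and every $p\in[0,1]$,
$$\Phi_L^\eta(S,p)-\varepsilon\le\rho_p^\delta(S)\le\Phi_L^\delta(S,p).$$

The proof has three steps. We reduce to a subspace that is spanned by its signals missed by the samples, and whose complement is spanned by its fully sampled parity checks. Such a subspace is close to a direct sum of bounded blocks. Shift invariance then turns the blocks into sparse generators.

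### C. Proof of the Main Theorems

Fix $p\in(0,1)$, a sequence $(\mathbb F_\nu,G_\nu,S_\nu)$ and a free ultrafilter on the indices $\nu$. Here and in the Appendix, limits in $\nu$ and "almost all $\nu$" refer to this ultrafilter. Give each entry $x$ independent uniform labels $u_x^t\in[0,1]$, $t\ge1$, and set $\Omega_q^t=\{x:u_x^t\le q\}$.

A *limit subspace* is a sequence $A=(A_\nu)$ of random subspaces. We use two modes.

*Exact mode.* The operations $\vee$ (sum), $\wedge$ (intersection) and $\perp$ act termwise. The quantities $d$ and $e$ are limits of expectations.

*Numerical mode.* Here $\mathbb F_\nu=\mathbb C$. Give uniformly bounded sequences of random matrices the trace $\tau(X)=\lim\mathbb E\operatorname{tr}X_\nu/|G_\nu|$, and factor out those with $\tau(X^HX)=0$. The result is a finite von Neumann algebra, the tracial ultraproduct [15]. Limit subspaces are its projections, with $d=\tau$ and $e(A,B)=d(A\vee B)-d(B)$. We use these standard facts.

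- **(N1)** $d(A\vee B)+d(A\wedge B)=d(A)+d(B)$, and $A\vee B$ is the support projection of $P_A+P_B$.
- **(N2)** The support of a positive element $(X_\nu)$ is represented by $1_{(\delta_\nu,\infty)}(X_\nu)$ if $\delta_\nu\to0$ slowly enough. Also $e(A,B)=\lim_{\delta\downarrow0}\lim_\nu\mathbb E\,e_\delta(A_\nu,B_\nu)$.
- **(N3)** $e(A,B)=\sup_j\tau(P_A-(P_AP_BP_A)^j)$, so $e$ is lower semicontinuous in $L^2(\tau)$.

In both modes (1) holds. We write $A\le B$ if $e(A,B)=0$, and identify $A$ with $B$ if $\Delta(A,B)=0$. For deterministic $A$, put $\rho(A)=e(A,E_{\Omega^c})$ with $\Omega=\Omega_p^1$.

A *window* is a finite subset $F$ of the ultraproduct group $\mathbb G$ of the $G_\nu$. We identify it with its representatives in $G_\nu$ and with the entries $[n_1]\times F$. For subspaces on these entries, $d_F,e_F,\Delta_F,\tau_F$ are defined with $|F|$ in place of $|G_\nu|$.

A *box* is a window $[0,N)^s\times\Xi$ in a subgroup $\Gamma=\mathbb Z^s\times\Xi$ of $\mathbb G$, where $\Xi$ is finite. Lemma 6 supplies sets $H_\nu\subset G_\nu$ such that the tiles $h+F$, $h\in H_\nu$, are disjoint and cover all but a vanishing fraction of $G_\nu$. A limit subspace is *$F$-tiled* if it has the form
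$$\bigoplus_{h\in H_\nu}\sigma_hA_\nu(\sigma_{-h}u),$$
where the *block* $A_\nu(u)$ is a subspace on $F$ that depends on boundedly many label families $u^t$. Finite joins of $F$-tiled subspaces are $F$-tiled; in numerical mode this follows from (N1) and (N2).

The following three lemmas hold in both modes, for every $\varepsilon>0$.

**Lemma 1.** There is a deterministic sequence $V$ of tensor subspaces with $\rho(V)+e(S,V)\le\rho(S)+\varepsilon$ such that, for $K_q^t=V\wedge E_{(\Omega_q^t)^c}$ and $C_q^t=V^\perp\wedge E_{\Omega_q^t}$,
$$e\Big(V,\bigvee_{t\le\ell}K_p^t\Big)\to0,\qquad e\Big(V^\perp,\bigvee_{t\le\ell}C_p^t\Big)\to0\qquad(\ell\to\infty).\tag{5}$$

**Lemma 2.** If a sequence $V$ of tensor subspaces satisfies (5), then $\Delta(V,\Lambda)\le\varepsilon$ for some box $F$ and some $F$-tiled $\Lambda$.

**Lemma 3.** Suppose a sequence $V$ of tensor subspaces satisfies $\Delta(V,\Lambda)\le\varepsilon$ for an $F$-tiled $\Lambda$. Then there are $L$ and $L$-sparse tensor subspaces $W_\nu$ with
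$$\Delta(V,W)\le9\varepsilon,\qquad \lim\rho_p(W_\nu)\le\rho(V)+9\varepsilon.$$

Applying the lemmas with $\varepsilon/40$ gives tensor subspaces $W_\nu$ of bounded sparsity with
$$\lim\rho_p(W_\nu)+e(S,W)\le\rho(S)+\tfrac{19}{40}\varepsilon.\tag{6}$$

*Proof of Theorem 1.* The upper bound follows from (1). If the lower bound fails for every $L$, choose a counterexample $(\mathbb F_\nu,G_\nu,S_\nu,p_\nu)$ for $L=\nu$. Fix $p\in(0,1)$ close enough to $\lim p_\nu$. By Lipschitz continuity, $\Phi_\nu(S_\nu,p)>\rho_p(S_\nu)+\varepsilon/2$ for almost all $\nu$. This contradicts (6) in exact mode. ∎

*Proof of Theorem 2.* The upper bound follows from (2). Take $L$ from Theorem 1 with accuracy $\varepsilon/4$. If the lower bound fails for some $\eta$ and every $\delta$, we obtain in the same way a sequence and a fixed $p$ with
$$\Phi_L^\eta(S_\nu,p)>\rho_p^{1/\nu}(S_\nu)+\tfrac34\varepsilon\quad\text{for almost all }\nu.$$
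By (6) in numerical mode and (N2),
$$\lim\,[\rho_p(W_\nu)+e_\eta(S_\nu,W_\nu)]\le\lim\rho_p^{1/\nu}(S_\nu)+\tfrac{19}{40}\varepsilon .$$
Theorem 1 gives $L$-sparse $W'_\nu$ with $\rho_p(W'_\nu)+e(W_\nu,W'_\nu)\le\rho_p(W_\nu)+\varepsilon/4$. By (2), the limit of $\Phi_L^\eta(S_\nu,p)-\rho_p^{1/\nu}(S_\nu)$ is then at most $29\varepsilon/40$, a contradiction. ∎

### D. Main Results with Finite Fields and DFT

From here to Section V, $n_1$ is fixed, $n_3\to\infty$, $d(S_\nu)\to r$, and limits are ordinary.

We say that $(S_\nu)$ *achieves capacity* if $\rho_p(S_\nu)\to\min\{r,pn_1\}$ for all $p$. Over a finite field, this is erasure capacity under symbolwise MAP decoding. Indeed, $\rho_p$ is concave, and $\rho_p'/n_1$ is the average probability that an entry is not determined by the other samples [7].

**Corollary 1.** Over any fields, $(S_\nu)$ achieves capacity if and only if, for every $L$,
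$$\limsup_\nu\ \max_{W\ L\text{-sparse}}\big[d(S_\nu\cap W)-\rho_{r/n_1}(W)\big]\le0.$$

*Proof.* By monotonicity, Lipschitz continuity and (3), capacity is equivalent to $\rho_{r/n_1}(S_\nu)\to r$. The maximum equals $d(S_\nu)-\Phi_L(S_\nu,r/n_1)$, so Theorem 1 applies. ∎

**Corollary 2.** Let $n_3$ run through odd primes for which $\psi=1+z+\dots+z^{n_3-1}$ is irreducible over $\mathbb F$. A sequence of double circulant codes $S=\{(a,g\bullet a)\}$ achieves capacity if and only if its minimum distance tends to infinity.

*Proof.* Reduction modulo $\psi$ has a two-dimensional kernel and maps $S$ to a line over the field $\mathbb F[z]/(\psi)$. Let $W$ be $L$-sparse.

If $W$ maps onto the plane, then $\rho_p(W)\ge2p-2/n_3$. If it maps to zero or to another line, then $e(S,W)\ge1-2/n_3$. If it maps to the same line as $S$, take a generator $w$ with nonzero image. Then $(z-1)w$ is a nonzero word of $S$ of weight at most $2L$. Hence distance greater than $2L$ forces $\Phi_L\ge\min\{1,2p\}-2/n_3$, and Theorem 1 gives sufficiency.

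Conversely, a word of weight $j$ has at least $n_3/j^2$ shifts with disjoint supports. Each is missed with probability $2^{-j}$ at $p=1/2$, so $\rho_{1/2}(S)\le1-2^{-j}/j^2$. ∎

This applies to the explicit multipliers $g$ of Guruswami and Li [16], whose Wozencraft codes have distance of order at least $\sqrt{n_3}$. A word of $S$ of weight below $n_3$ can be shifted to avoid the last position of both tubes, and is then a word of their code.

**Definition 2.** A sequence of complex tensor subspaces is *balanced* if, for every $L$,
$$\lim_{\eta\downarrow0}\ \liminf_\nu\ \min_{W\ L\text{-sparse}}\Big[e_\eta(S_\nu,W)-r\Big(1-\frac{d(W)}{n_1}\Big)\Big]\ge0.$$

Thus no sparse subspace nearly contains more than its proportional share of $S_\nu$.

**Lemma 4.** Let $G=\mathbb Z_{n_3}$. The following sequences are balanced.

(a) $n_1=1$, $n_3$ is prime, and $S$ is spanned by an arbitrary set of Fourier modes.

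(b) $1\le r<n_1$, and the $k$th Fourier slice of $S$ is the range of $U(\theta_k)$, where $\theta_k\in[-\frac12,\frac12)$ represents $k/n_3$. Here $U$ is a fixed real-analytic function from $[-\frac12,\frac12]$ to $\mathbb C^{n_1\times r}$. Its maximal minors are assumed linearly independent over the ring of finite sums $\sum_jc_je^{2\pi ib_j\theta}$ with rational $b_j$.

Case (b) includes the wideband array $U_{ab}(\theta)=c_{ab}e^{-2\pi i\tau_{ab}\theta}$ whenever the gains are nonzero and $1$ and the delays $\tau_{ab}$ are rationally independent. In that case, the exponents occurring in the minors are distinct modulo $\mathbb Q$.

**Corollary 3.** A balanced sequence satisfies $\lim_{\delta\downarrow0}\liminf_\nu\rho_p^\delta(S_\nu)=\min\{r,pn_1\}$ for all $p$. In particular, it achieves capacity.

*Proof.* Use Theorem 2, (3), and the bound $pw+r(1-w/n_1)\ge\min\{r,pn_1\}$ for $0\le w\le n_1$. ∎

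## IV. Matched Subspace Detection

Throughout this section, $(S_\nu)$ is balanced and $r<n_1$.

### A. Detection with Noiseless Data

**Theorem 3.** Let $p>r/n_1$ and $\beta>0$. There is $c>0$ such that, for all large $\nu$, some tensor subspace $Z\subset S^\perp$ with $d(Z)\le\beta$ satisfies
$$\mathbb E\,\mathrm t(\mathcal T)\ge c\,\big(\|P_{S^\perp}\mathcal T\|^2-\|P_Z\mathcal T\|^2\big)\quad\text{for every }\mathcal T.$$

*Proof.* Put $\gamma=(p-r/n_1)\beta/2$, and take $L$ from Theorem 2 with accuracy $\gamma/4$. Choose $\eta<1$ so that the minimum in Definition 2 is eventually at least $-\gamma/4$. Take the corresponding $\delta$, and set $c=\gamma\delta^2/(4n_1)$.

The matrix $\mathbb EP_C$ commutes with shifts and vanishes on $S$. Let $Z$ be spanned by its eigenvectors in $S^\perp$ with eigenvalue below $c$. The stated inequality follows, and it remains to bound $d(Z)$.

Suppose $d(Z)>\beta$, and let $S^+=S\oplus Z$. Let $W$ be $L$-sparse, with $w=d(W)$. If $w\le\beta/2$, then
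$$e_\eta(S^+,W)\ge d(S^+\cap W^\perp)\ge r+\beta/2-o(1).$$
If $w>\beta/2$, then
$$\rho_p(W)+e_\eta(S^+,W)\ge pw+r(1-w/n_1)-\gamma/4\ge r+3\gamma/4.$$
Theorem 2 therefore gives $\rho_p^\delta(S^+)\ge r+\gamma/2$ for large $\nu$.

On the other hand, $D_\Omega P_{S^+}=P_\Omega P_{S^+}+P_CP_Z$. The first term has rank at most $\dim S$. The second has expected squared Frobenius norm at most $cn_1n_3$. Hence $\rho_p^\delta(S^+)\le r+\gamma/4+o(1)$, a contradiction. ∎

### B. Detection with Noisy Data

We observe $\Omega$ and $D_\Omega(\mathcal X+\mathcal Y+\mathcal N)$, where $\mathcal X\in S$ is unknown and $\mathcal N$ is standard complex Gaussian noise. Under $\mathcal H_0$, $\mathcal Y=0$. Under $\mathcal H_1$, $\mathcal Y$ is an independent centered circular Gaussian signal whose covariance satisfies
$$\|\Sigma\|\le b,\qquad \operatorname{tr}(P_{S^\perp}\Sigma)\ge an_3,$$
for fixed $a,b>0$. Error probabilities are worst-case over $\mathcal X$.

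**Theorem 4.** If $p>r/n_1$, then for some $\kappa>0$ the test that compares $\mathrm t$ with $\dim C+\kappa n_3$ has both error probabilities exponentially small in $n_3$. If $p\le r/n_1$, every test with false alarm probability at most $1/2$ has miss probability at least $e^{-o(n_3)}$.

*Proof.* Theorem 3 with $\beta=a/(2b)$ gives $\mathbb E\operatorname{tr}(P_C\Sigma)\ge can_3/2$. Put $\kappa=ca/8$. Changing one entry of $\Omega$ changes this trace by at most $b$. By McDiarmid's inequality, the trace is at least $2\kappa n_3$ except with exponentially small probability.

Given $\Omega$, the statistic is a sum of at most $n_1n_3$ independent exponential variables with means at most $1+b$. Its mean is $\dim C$ under $\mathcal H_0$ and $\dim C+\operatorname{tr}(P_C\Sigma)$ under $\mathcal H_1$. Bernstein's inequality proves the first claim.

If $p\le r/n_1$, then $\mathbb E\dim C=o(n_3)$ by (4) and Corollary 3. Give $\mathcal X$ a Gaussian prior with covariance $vP_S$. On $E_\Omega$, the null covariance is $\Sigma_0=\mathbf I+vD_\Omega P_SD_\Omega$. The conditional divergence of the null law from the alternative is at most
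$$\log\det(\mathbf I+\Sigma_0^{-1}D_\Omega\Sigma D_\Omega)\le b\operatorname{tr}\Sigma_0^{-1},$$
which tends to $b\dim C$ as $v\to\infty$. Data processing gives $\frac12\log(1/P_{\rm miss})\le\log2+o(n_3)$. ∎

## V. Performance Evaluation

**A delayed source.** Let $r=1$ and $U_a(\theta)=e^{-2\pi i\tau_a\theta}$. The coherence is $1$ for all delays. With integer delays, $S$ is a direct sum of $n_3$ repetition codes, so $\rho_p(S)=1-(1-p)^{n_1}$. If $1$ and the delays are rationally independent, Corollary 3 gives $\rho_p(S)\to\min\{1,pn_1\}$.

**A filter with two gains.** Let $n_3$ be prime and $S=\{(a,g\bullet a)\}$ over $\mathbb C$. Suppose $\hat g=1$ on an arbitrary set of frequencies of limiting density $\beta\ge1/2$, and $\hat g=2$ elsewhere. Then
$$\rho_p(S)\to\min\{2p,\ 2p-p^2+1-\beta,\ 1\}.\tag{7}$$
The three terms come from the whole space, the subspace $\{(a,a)\}$, and zero.

To see that no other sparse $W$ does better, recall that a nonzero tube of prime length with $j$ nonzero entries has fewer than $j$ zero Fourier coefficients [17]. If the generators of $W$ have a nonzero $2\times2$ minor, then $d(W)\to2$. Otherwise a nonzero $W$ is spanned by one generator $(u,v)$ at all but boundedly many frequencies. If $v=u$ or $v=2u$, then $\rho_p(W)\to2p-p^2$, and $e(S,W)$ tends to $1-\beta$ or $\beta$ respectively. In all remaining cases $e(S,W)\to1$. Theorem 1 gives (7).

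For $3/4<\beta<1$, the curve has two corners, at $p=\sqrt{1-\beta}$ and $p=1-\sqrt{1-\beta}$.

## VI. Conclusion

For a bounded number of tubes, every loss of rank proportional to $n_3$ under elementwise-sampling is accounted for by a sparsely generated tensor subspace. This holds for exact rank over every field and for numerical rank over $\mathbb C$. For balanced subspaces, it establishes the threshold of $rn_3$ samples suggested in [3]. We have not obtained explicit constants, and the argument does not cover the DCT model, which lacks shift invariance.

## Appendix: Proof of Lemmas

We start with two tools. The first is Friedgut's theorem [11], with its proof adapted to vector values. Write $\partial_jf(\omega)=f(\omega\cup j)-f(\omega\setminus j)$.

**Lemma 5.** Let $f$ map a Boolean cube with bias $q\in[\beta,1-\beta]$, $\beta>0$, into the unit ball of a Hilbert space. Suppose $\sum_j\mathbb E\|\partial_jf\|\le a$. Then $f$ is within $\varepsilon$ in $L^2$ of a function of a number of coordinates bounded in terms of $a,\beta,\varepsilon$.

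*Proof.* Put $\iota_j=\mathbb E\|\partial_jf\|$. The biased Fourier expansion satisfies $\sum_Y|Y|\|\hat f(Y)\|^2\le a$. For some $\varrho=\varrho(\beta)\in(0,1)$, the noise operator with parameter $\varrho$ is a contraction from $L^{4/3}$ to $L^2$ [18, Ch. 10]. Since it is positive, this also holds for vector values. Applying it to $\partial_jf$ gives
$$\sum_{Y\ni j}\varrho^{2|Y|}\|\hat f(Y)\|^2\le\sqrt2\,\iota_j^{3/2}.$$
The set $J=\{j:\iota_j>\zeta\}$ has at most $a/\zeta$ elements. The Fourier weight on sets not contained in $J$ is at most $a/\ell+\varrho^{-2\ell}a\sqrt{2\zeta}$ for every $\ell$. Choose $\ell$ large and then $\zeta$ small. ∎

**Lemma 6.** For a box $F=[0,N)^s\times\Xi$, there are $Q_\nu\to\infty$ such that disjoint translates of an injective image of $[0,Q_\nu N)^s\times\Xi$ cover all but a vanishing fraction of $G_\nu$.

We call these translates *large boxes*. Subdividing them into copies of $F$ defines $H_\nu$.

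*Proof.* For $s=0$, use the cosets of $\Xi$. Otherwise, representatives of the generators define homomorphisms $\phi_\nu:\Gamma\to G_\nu$, injective on any given finite set for almost all $\nu$. Hence the shortest nonzero vector of the lattice $\{x\in\mathbb Z^s:\phi_\nu(x)\in\phi_\nu(\Xi)\}$ has length $\lambda_\nu\to\infty$.

The open Voronoi cell of this lattice is convex, contains a ball of radius $\lambda_\nu/2$, and has volume $|\phi_\nu(\Gamma)|/|\Xi|$. The product of its integer points with $\Xi$ maps injectively. For $Q_\nu=\lfloor\sqrt{\lambda_\nu}\rfloor$, the grid cubes of side $Q_\nu N$ inside the cell cover a $(1-o(1))$-dilate of it. Repeat this tiling on every coset of $\phi_\nu(\Gamma)$. ∎

### A. Proof of Lemma 1

*Exact mode.* Fix $\nu$, and let $\alpha=\min\{\varepsilon/n_1,1/2\}$. The function
$$c(A,B)=(1-\alpha)e(A,B)-\alpha e(B,A)=(1-2\alpha)e(A,B)+\alpha(d(A)-d(B))$$
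satisfies the triangle inequality. Minimize $\rho_p(U)+c(S,U)$ over all linear subspaces $U$.

This objective takes finitely many values. It is submodular, because the dimension of a linear image of $U$ is submodular and $d$ is modular. Its minimizers are therefore closed under intersection. The smallest one, $V$, is unique and hence shift invariant. Comparison with $U=S$ gives
$$\rho_p(V)+e(S,V)\le\rho_p(S)+\alpha n_1.$$

Minimality and the triangle inequality give $\rho_p(V)\le\rho_p(U)+c(V,U)$ for every $U$. For $U\subset V$, it follows that
$$\mathbb E\,e(V\cap E_{\Omega^c},U)=e(V,U)-\rho_p(V)+\rho_p(U)\ge\alpha\,e(V,U).$$
For $U\supset V$, it follows that
$$\mathbb E\,e(V^\perp\cap E_\Omega,U^\perp)=\rho_p(U)-\rho_p(V)\ge\alpha\,e(V^\perp,U^\perp).$$
Thus each new independent summand in (5) removes, in expectation, at least a fraction $\alpha$ of the remaining codimension. Both quantities in (5) are at most $n_1(1-\alpha)^\ell$.

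*Numerical mode.* For a sequence $A$ of tensor subspaces, put $K_A=A\wedge E_{\Omega^c}$ and $C_A=A^\perp\wedge E_\Omega$. Then
$$\rho(A)=d(A)-d(K_A)=pn_1-d(C_A).\tag{8}$$

Let $X$ be $K_A$ or $C_A$. By (N2), it is represented by a shift-equivariant function of $\Omega$. The support $[X]$ of $\mathbb EP_X$ is therefore represented by tensor subspaces. For deterministic $B$, we have $\tau(P_XP_{B^\perp})=\tau((\mathbb EP_X)P_{B^\perp})$. So $[X]$ is the smallest deterministic limit subspace containing $X$. Averages of independent copies of $P_X$ converge in $L^2$ to $\mathbb EP_X$, so the joins of these copies increase to $[X]$.

Set $S'=[K_S]$ and $V=[C_{S'}]^\perp$. Then $S'\le S$, $S'\le V$, $K_{S'}=K_S$ and $C_V=C_{S'}$. By (8), $\rho(V)=\rho(S')$ and
$$\rho(V)+e(S,V)\le\rho(S')+e(S,S')=\rho(S).$$
We have $[C_V]=V^\perp$ by construction. Finally, $V'=[K_V]$ lies between $S'$ and $V$, so $\rho(V')=\rho(V)$. Since $K_{V'}=K_V$, equation (8) forces $V'=V$. This proves (5). ∎

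### B. Proof of Lemma 2

For a window $F$ and a random set $\Omega$, we define subspaces $K_F(\Omega)$ and $C_F(\Omega)$ on $F$. In exact mode, they are the restrictions to $F$ of $V\cap E_{\Omega^c}$ and $V^\perp\cap E_\Omega$. In numerical mode, put
$$R_\lambda(\Omega)=(\mathbf I+\lambda P_{V^\perp}+\lambda D_\Omega)^{-1},\qquad R'_\lambda(\Omega)=(\mathbf I+\lambda P_V+\lambda D_{\Omega^c})^{-1}.$$
Their compressions to $F$ decrease with $\lambda$. Take the infima in the ultraproduct on $F$, and let $K_F(\Omega)$ and $C_F(\Omega)$ be the respective supports.

In both modes these subspaces are represented by functions of $\Omega$. The same functions serve for any set with the same law, and the construction commutes with shifts.

**Lemma 7.**

(a) If $\Omega\subset\Omega'$, then $C_F(\Omega)\le C_F(\Omega')$.

(b) If windows $B_1,\dots,B_j$ partition $F$, then $C_F(\Omega)\le\bigoplus_iC_{B_i}(\Omega)$.

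(c) If $\Omega$ and $\Omega'$ agree outside $F$, then $C_F(\Omega')\le K_F(\Omega)^\perp$.

(d) For a box $F$, let $\tilde K_q^t$ and $\tilde C_q^t$ be $F$-tiled with blocks $K_F(\Omega_q^t)$ and $C_F(\Omega_q^t)$. Then $K_q^t\le\tilde K_q^t$ and $C_q^t\le\tilde C_q^t$.

*Proof.* In exact mode, (a), (b) and (d) are immediate. For (c), a vector of $V\cap E_{\Omega^c}$ and a vector of $V^\perp\cap E_{\Omega'}$ are orthogonal, and their supports meet only inside $F$.

In numerical mode, (a) holds because $R'_\lambda$ increases with $\Omega$. Part (b) holds because a positive matrix with $j$ diagonal blocks is at most $j$ times its block-diagonal part.

For (c), write $R=R_\lambda(\Omega)$ and $R'=R'_\lambda(\Omega')$. Each of $P_{V^\perp}R$, $D_\Omega R$, $R'P_V$ and $R'D_{\Omega'^c}$ has norm at most $\lambda^{-1/2}$. Since
$$D_F=P_V+P_{V^\perp}-D_{F^c}D_\Omega-D_{\Omega'^c}D_{F^c},$$
we get $\|R'D_FR\|\le4\lambda^{-1/2}$. The two infima therefore have product zero.

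For (d), drop the indices $t,q$. Since $P_K\le R_\lambda$, shift invariance gives
$$\tau(P_KP_{\tilde K^\perp})\le\tau(R_\lambda P_{\tilde K^\perp})=\tau_F(D_FR_\lambda D_F\,P_{K_F^\perp}),$$
which tends to zero as $\lambda\to\infty$. The proof for $C$ is the same. ∎

**Lemma 8.** Let $B$ be a window, $I\subset(0,1)$ a nonempty open interval, and $\eta>0$. There are a nonempty open interval $I'\subset I$ and a window $J$ with the following property. If $\Omega$ has rate $q\in I'$, and $\tilde\Omega$ is obtained by resampling all entries outside a window $J'\supset J$, then
$$e_B(C_B(\Omega),C_B(\tilde\Omega))\le\eta.$$

*Proof.* The function $m(q)=d_B(C_B(\Omega_q))$ is nondecreasing. Choose $q_0\in I$ at which it is differentiable. Under the label coupling, changing the rate from $q_0$ to $q$ moves $C_B$ a distance $|m(q)-m(q_0)|$. It therefore suffices to prove the bound $\eta/2$ at $q_0$.

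*Exact mode.* Choose $h>0$ with $q_0+h<1$ and $m(q_0+h)-m(q_0)\le\eta/8$. Let $m_\nu$ be the polynomial whose limit is $m$. The mean value theorem gives $q_\nu\in(q_0,q_0+h)$ with $m_\nu'(q_\nu)\le n_1/h$.

By monotonicity, adding one sample changes $C_B$ exactly when it increases its dimension. Russo's formula thus bounds the expected number of entries whose flip changes $C_B$ by $n_1|B|/h$ at rate $q_\nu$.

Encode the possible values of $C_B$ by orthonormal vectors, and apply Lemma 5. We obtain sets of bounded size such that resampling outside any superset changes $C_B$ with probability at most $\eta/(4n_1)$. These sets define the window $J$. Returning both sampling sets to rate $q_0$ costs at most $\eta/4$.

*Numerical mode.* Work at rate $q_0$. The Sherman–Morrison formula gives
$$0\le\partial_jR'_\lambda\le\lambda(1+\lambda)R'_\lambda D_{\{j\}}R'_\lambda,\qquad\text{so}\qquad\sum_j\partial_jR'_\lambda\le\lambda(1+\lambda)\mathbf I.$$
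By Lemma 5, the compression of each $R'_\lambda$ to $B$ is an $L^2$ limit of functions of the samples in finite windows. The elements with this property form a von Neumann algebra, which therefore contains $P_{C_B(\Omega)}$. Consequently there are windows $J_1\subset J_2\subset\cdots$ such that any two rate-$q_0$ sets agreeing on $J_i$ give projections within $1/i$ in $L^2$.

For $j\in[n_1]\times\mathbb G$, put
$$\iota_j=d_B(C_B(\Omega\cup j))-d_B(C_B(\Omega\setminus j)).$$
Raise the rate to $q\ge q_0$ on a finite set $Y$ of entries only. Each sampling pattern on $Y$ defines a central projection independent of the other samples, so we may condition on it. The resulting value of $d_B(C_B)$ is then a polynomial in $q$, with derivative $\sum_{j\in Y}\iota_j$ at $q_0$. It is at most $m(q)$, with equality at $q_0$. Hence $\sum_j\iota_j\le m'(q_0)<\infty$.

Choose $J$ with $\sum_{j\notin J}\iota_j\le\eta/2$. Form $\Omega_i$ from $\Omega$ by replacing the entries in $J_i\setminus J'$, one at a time, with those of $\tilde\Omega$. By Lemma 7(a), replacing entry $j$ costs at most $\iota_j$. Thus $e_B(C_B(\Omega),C_B(\Omega_i))\le\eta/2$. Since $\Omega_i$ and $\tilde\Omega$ agree on $J_i$, letting $i\to\infty$ and using (N3) finishes the proof. ∎

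We now prove Lemma 2. Fix $\eta>0$, and start with $B_0=\{0\}$ and $I_0=(p-\eta,p+\eta)\cap(0,1)$.

Given a box $B_i$ and an interval $I_i$, Lemma 8 gives an interval $I_{i+1}$ and a window $J$, which we enlarge to contain $B_i$. Translates of $B_i$ tile its group, and hence also the group obtained by adjoining $J$. In that larger group, choose a box $B_{i+1}$ so large that the tiles $g+B_i$ with $g+J\subset B_{i+1}$ cover a fraction at least $1-\eta$ of it. Call these tiles *interior*.

Perform more than $n_1/\eta$ steps, and take $q$ in the last interval. The numbers $a_i=d_{B_i}(C_{B_i}(\Omega_q))$ lie in $[0,n_1]$. So some step has $a_{i+1}\ge a_i-\eta$. Put $B=B_i$ and $F=B_{i+1}$.

Let $Z(\Omega)$ be the direct sum of $C_{g+B}(\Omega)$ over the interior tiles and the full coordinate space on the rest of $F$. For any set of rate $q$, Lemma 7(b) gives
$$C_F(\Omega)\le Z(\Omega),\qquad e_F(Z(\Omega),C_F(\Omega))\le a_i+n_1\eta-a_{i+1}\le(n_1+1)\eta.$$

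Let $\tilde\Omega$ equal $\Omega_q^2$ on $F$ and $\Omega_q^1$ elsewhere. Applying Lemma 8 to each interior tile gives $e_F(Z(\Omega_q^2),Z(\tilde\Omega))\le\eta$. Lemma 7(c) gives $C_F(\tilde\Omega)\le K_F(\Omega_q^1)^\perp$. Chaining these bounds,
$$e_F\big(C_F(\Omega_q^2),K_F(\Omega_q^1)^\perp\big)\le(n_1+2)\eta.\tag{9}$$

Choose $\ell$, independently of $\eta$, so that both quantities in (5) are at most $\varepsilon/4$. Put
$$\Lambda=\bigvee_{t\le\ell}\tilde K_q^t,\qquad \Lambda'=\bigvee_{\ell<t\le2\ell}\tilde C_q^t.$$
Changing $p$ to $q$ moves each $K^t$ and $C^t$ by at most $n_1\eta$. By Lemma 7(d), both $e(V,\Lambda)$ and $e(\Lambda'^\perp,V)=e(V^\perp,\Lambda')$ are at most $\varepsilon/4+\ell n_1\eta$. By (1) and (9), $e(\Lambda,\Lambda'^\perp)\le\ell^2(n_1+2)\eta$. Therefore
$$\Delta(V,\Lambda)\le\varepsilon/2+2\ell n_1\eta+\ell^2(n_1+2)\eta,$$
which is at most $\varepsilon$ for small $\eta$. ∎

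### C. Proof of Lemma 3

*Step 1: a periodic approximation.* An independent copy of $\Lambda$ is within $2\varepsilon$ of $\Lambda$. Their blocks $A,A'$ therefore satisfy $\Delta_F(A,A')\le2\varepsilon$. For each $\nu$, fix a realization $A_\nu^0$ of $A'_\nu$ whose expected distance from $A_\nu$ is at most the average.

In numerical mode, make this choice using $e_{\delta_\nu}$, with $\delta_\nu\to0$ as in (N2). Then replace $A_\nu^0$ by its limit in the compact Grassmannian, which represents the same limit subspace.

In both modes, the tiled subspace $\Lambda^0$ with deterministic block $A^0$ satisfies $\Delta(V,\Lambda^0)\le3\varepsilon$.

*Step 2: passage to polynomial algebra.* Let $\mathbb K$ be the ultraproduct of the fields in exact mode, and $\mathbb C$ in numerical mode. The space $\mathbb K[\Gamma]^{n_1}$ is free of rank $n_1|F|$ over the domain $\mathbb K[N\mathbb Z^s]$. Let $\mathbb L$ be the fraction field of this domain.

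For a finite list $f$ in $\mathbb K[\Gamma]^{n_1}$, let $\langle f\rangle_\nu$ be the span of the $H_\nu$-shifts of its representatives. We claim that
$$d(\langle f\rangle)=\frac{\operatorname{rank}_{\mathbb L}f}{|F|},\qquad \langle f\rangle\vee\langle f'\rangle=\langle f,f'\rangle.\tag{10}$$

Let $b$ be the rank of $f$. It is decided by finitely many minors, so the representatives have rank $b$ over $\mathbb F_\nu[N\mathbb Z^s]$ for almost all $\nu$. Their shifts by $N\cdot\{0,\dots,Q-1\}^s$ span a space of dimension $bQ^s+O(Q^{s-1})$. For the lower bound, use $b$ independent members of the list. For the upper bound, multiply by a nonzero $b\times b$ minor of those members. By Cramer's rule, this embeds the space in the span of their shifts by a cube of side $Q+O(1)$.

In each large box, only $O(Q_\nu^{s-1})$ of the shifts cross the boundary. After discarding them, the sum over large boxes is direct. This proves the first identity in (10).

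The second identity is immediate in exact mode. In numerical mode, let $Y_\nu$ have the shifts of $f$ as columns. These matrices are uniformly bounded. Away from the boundaries of the large boxes, the diagonal entries of $(Y_\nu^HY_\nu)^j$ agree with those of the convolution operator on $N\mathbb Z^s$. Hence
$$\tau((YY^H)^j)=\frac1{|F|}\int_{\mathbb T^s}\operatorname{tr}\big(\hat f(\xi)^H\hat f(\xi)\big)^j\,d\xi\qquad(j\ge1),$$
where the symbol $\hat f$ has rank $b$ almost everywhere. The support of $YY^H$ thus has trace $b/|F|$. It is contained in $\langle f\rangle$, so it equals $\langle f\rangle$. The support of a sum of positive elements is the join of their supports, which proves (10).

It follows that $\Delta(\langle f\rangle,\langle f'\rangle)$ is the distance between the $\mathbb L$-spans of the lists, with dimensions divided by $|F|$. In both modes, it is also the limit of the exact finite distances.

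*Step 3: restoring shift invariance.* Let $M$ be the $\mathbb L$-span of a basis of $A^0$. Every $\gamma\in\Gamma$ fixes $V$, so Steps 1 and 2 give $\Delta(M,\gamma M)\le6\varepsilon$. On $\mathbb L$-subspaces, consider
$$U\longmapsto\frac1{|F|}\sum_{\gamma\in F}\Delta(U,\gamma M).$$
This function is submodular. It is $\Gamma$-invariant, because $F$ represents $\Gamma/N\mathbb Z^s$ and $N\mathbb Z^s$ acts by scalars. Its smallest minimizer $U$ is therefore $\Gamma$-invariant. Comparison with $M$ gives $\Delta(U,M)\le6\varepsilon$.

Clear denominators to obtain a basis $f$ of $U$ in $\mathbb K[\Gamma]^{n_1}$. Let $W_\nu$ be the tensor subspace generated by its representatives. It is $L$-sparse, where $L$ counts the nonzero entries of $f$. Since $H_\nu+F$ covers almost all of $G_\nu$, the space $W_\nu$ contains $\langle\gamma f:\gamma\in F\rangle_\nu$ with codimension $o(|G_\nu|)$. This last list spans $U$.

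Hence $\lim\Delta(W_\nu,\Lambda_\nu^0)\le6\varepsilon$, and $\Delta(V,W)\le9\varepsilon$.

Finally, $\rho(\Lambda^0)=\lim\rho_p(\Lambda_\nu^0)$ in both modes. In numerical mode, this holds because the nonzero singular values of $D_\Omega P_{\Lambda_\nu^0}$ lie in a fixed finite set. Therefore
$$\lim\rho_p(W_\nu)\le\rho(\Lambda^0)+6\varepsilon\le\rho(V)+9\varepsilon.\qquad∎$$

### D. Proof of Lemma 4

(a) By the uncertainty principle of [17], stated in Section V, an $L$-sparse $W$ is zero or has $d(W)>1-L/n_3$. In either case Definition 2 is satisfied.

(b) The matrix $U$ has rank $r$ outside a finite set, so $d(S)\to r$. If the sequence is not balanced, there are $L$, $\varepsilon>0$, a subsequence, numbers $\eta_\nu\to0$ and $L$-sparse $W_\nu$ with
$$e_{\eta_\nu}(S_\nu,W_\nu)\le r(1-d(W_\nu)/n_1)-\varepsilon.\tag{11}$$

Append the identity tensor to the generators of $W_\nu$, and let $Y$ be one of the boundedly many choices of $n_1-r$ columns. Let $y(k)$ be the vector of maximal minors of its Fourier slice $Y(k)$. Let $c_U$ bound the norm of the vector of maximal minors of $U$. We claim that, for all but a vanishing fraction of $k$,
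$$y(k)=0\quad\text{or}\quad|\det[U(\theta_k),Y(k)]|>c_U\eta_\nu\|y(k)\|.\tag{12}$$

Let $\Gamma=\mathbb Z^s\times\Xi\subset\mathbb G$ be generated by $1$ and the positions of the nonzero generator entries. By Weyl's criterion, the characters $\gamma\mapsto e^{2\pi ik\gamma_\nu/n_3}$ equidistribute in $\mathbb T^s\times\hat\Xi$.

On each component of this group, $y$ is a vector of trigonometric polynomials with frequencies in a fixed finite set. Either it vanishes for almost all $\nu$, or after rescaling it converges uniformly to some $y_\infty\ne0$. Since $1$ has infinite order in $\Gamma$, on the component we have $\theta\equiv b\cdot\xi+\theta_0\pmod1$ for a nonzero integer vector $b$.

Along almost every segment parallel to $b$, the function $y_\infty$ is a nonzero vector of exponential sums in $\theta$ with rational frequencies. By Laplace expansion and the hypothesis on $U$, the limit of the rescaled determinant is a nonzero analytic function on that segment. This limit is therefore nonzero almost everywhere on the component. It is also continuous almost everywhere, so equidistribution proves (12).

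Take $k$ satisfying (12) for every choice of $Y$, and let $w$ be the dimension of the slice $W_\nu(k)$. Choose $Y(k)$ of rank $n_1-r$ whose range contains $W_\nu(k)$ if $w\le n_1-r$, and is contained in it otherwise.

The absolute determinant in (12) is the product of the norms of the two vectors of minors and the $r$ singular values of $\mathbf I-P_{\operatorname{range}Y(k)}$ on $S(k)$. These singular values are at most $1$, so each exceeds $\eta_\nu$. Consequently, at least
$$\min\{r,n_1-w\}\ge r(1-w/n_1)$$
singular values of $(\mathbf I-P_{W_\nu(k)})P_{S(k)}$ exceed $\eta_\nu$. Averaging over $k$ contradicts (11). ∎
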